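# Graph Separators and the Price of Prerequisites in Online Course Recommendation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A course can be taken only once, and only after its prerequisites, so exploration changes what a student can still achieve. This paper determines the cost of learning under that constraint. Students announce their course budgets and return in arbitrary order. Rewards are additive and smooth in the contexts and course features, and each course has boundedly many direct or indirect prerequisites. For the class of catalogs whose $n$-course subsets have treewidth $O(n^\beta)$, we find the minimax regret against each student's best curriculum, up to logarithmic factors, for every $\beta\in[0,1]$ and any number of students. For one student, $T$ visits and a fixed, large enough number of course types, it is $\sqrt T$ on planar prerequisite graphs, $T^{4/7}$ on the cubic lattice and $T^{2/3}$ in general. Two further results concern one student. In any class closed under disjoint unions and deletion of courses, prerequisites leave the classical regret exponent unchanged exactly when the treewidth exponent is at most $1/2$. Unless NP = RP, the best polynomial-time exponent over all catalogs with treewidth $O(n^\beta)$ is the larger of $\beta$ and the minimax exponent.**

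***Index Terms*—MOOC, course recommendation, prerequisites, contextual bandits, minimax regret, graph separators**

## I. Introduction

Hou, Zhou, Xu and Wu [1] ask for a course recommender that handles diverse students, prerequisite relations and very large catalogs. Their tree-based algorithm has a stated regret bound of $\tilde O(T^\gamma)$, where

$$\gamma=\frac{d_X+\alpha(d_C+2)}{d_X+\alpha(d_C+3)}.$$

Here $d_X$ and $d_C$ are the context and course dimensions, and $\alpha$ is the smoothness in the context. Prerequisites do not appear in this bound. Each recommendation is compared with the best single course, even if that course is locked or already completed.

We compare instead with the best feasible curriculum of each student. This creates two difficulties. First, a student who samples one curriculum and then follows another has spent visits on prerequisites that she never uses. Second, many students study at once, so they make irreversible choices before the outcomes of other curricula are known.

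We show that the separators of the prerequisite graph govern both costs. The results assume announced budgets, smooth additive rewards and boundedly many direct or indirect prerequisites per course.

- Theorems 1 and 2 give the minimax regret, up to logarithms, for every treewidth exponent $\beta$ and every number of students. It does not depend on the catalog size. For $\beta=1$ and a polynomial range of cohort sizes, its exponent is exactly the $\gamma$ above.
- Theorem 3 treats one student and any class closed under disjoint unions and course deletion. The classical bandit exponent survives if and only if $\beta\le1/2$.
- Theorem 4 gives the best exponent attainable in polynomial time for one student, assuming NP ≠ RP. The algorithm of Theorem 1 is not polynomial-time.

The main tool is an exchange inequality. Taking a suitable random $p$-fraction of a curriculum costs only a $p$-fraction of its suboptimality, plus a separator term. A maximum-entropy rule then spreads these fragments across concurrent students.

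## II. Related Work

Bandits on metric spaces [2], [3] and their contextual versions [4], [5] have regret exponent $(d+1)/(d+2)$ in dimension $d$. Slivkins [5] lets the available arms depend on the context. His benchmark is the best currently available arm, so it does not charge a policy for failing to unlock good courses.

Several works learn over whole sequences or sets. Xu, Xing and van der Schaar [6] select one precomputed course policy for each new student. Combinatorial semi-bandits [7] and search on precedence graphs [8] start afresh in each episode. Their guarantees become useful over many episodes, whereas our model may consist of one student or one simultaneous cohort. Ariu et al. [9] study returning users who cannot repeat items, without prerequisites. Chan, Fuh and Hu [10] study ordered groups of reusable arms. Planning with known parameters is considered in [11], [12].

Switching costs give regret $T^{2/3}$ for adversarial rewards [13], but leave the exponent $1/2$ for stochastic rewards [14]. Our rewards are stochastic. The larger exponents arise because the cost of abandoning a curriculum grows with the amount sampled.

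The proofs borrow recursive separator decompositions [15], [16], successive elimination [17], the Pythagorean inequality for entropy [18] and the usual change of measure [19]. The link between closed sets and cuts goes back at least to Picard [20]. Additive gap amplification for bisection appears in [21]. To our knowledge, the dependence of minimax regret on prerequisite separators is new.

## III. Problem Formulation

### A. System Model

A *catalog* is a known finite partially ordered set $\mathcal C$. The relation $c'<c$ means that $c'$ is a direct or indirect prerequisite of $c$. Write $\downarrow Y$ for $Y$ together with all its prerequisites, and call $Y$ an *ideal* if $\downarrow Y=Y$.

There are at most $M$ students. On her first visit, student $s$ reveals a context $x_s$ and a budget $1\le H_s\le|\mathcal C|$. Both are fixed in advance, and $\sum_sH_s\le T$. We take $M\le T$ and $T\ge2$, both known. Student $s$ visits $H_s$ times, and an adaptive adversary interleaves the visits.

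At each visit the student takes one new course whose prerequisites she has completed. Her *record*, the set of completed courses, is therefore an ideal. The system observes a reward in $[0,1]$ with unknown conditional mean $u_s(c)$. For a function $f$ on courses, write $f(Y)=\sum_{c\in Y}f(c)$.

### B. Context and Feature Model

Contexts lie in $[0,1]^{d_X}$, and course $c$ has a known feature $z_c\in[0,1]^{d_C}$. Courses may share a feature. By convention, $d_C=0$ means a fixed, sufficiently large number of course types at mutual distance one.

**Assumption 1 (Smoothness).** For a known $\alpha\in(0,1]$,
$$|u_s(c)-u_{s'}(c')|\le\|x_s-x_{s'}\|_\infty^\alpha+\|z_c-z_{c'}\|_\infty.$$

The weak Lipschitz condition of [1] would not suffice. If one course has mean 1, that condition places no restriction among courses with means in $[1/4,1/2]$. The best course can be taken only once, so those courses matter.

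### C. Prerequisite Model

The *comparability graph* joins $c$ and $c'$ whenever $c'<c$.

**Assumption 2 (Separators).** Every course satisfies $|{\downarrow}\{c\}|\le D$. Every set of $n$ courses induces a comparability graph that has a tree decomposition with bags of size at most $\kappa n^\beta$.

Fix constants $D,\kappa\ge3$, and let $\mathfrak G_\beta$ be the class of these catalogs. The treewidth condition is vacuous for $\beta=1$. Without the bound $D$, regret can be linear: consider two chains of length $T$ whose rewards differ only in their second halves.

It suffices to check treewidth on the graph of direct prerequisites, at the cost of a constant factor. To see this, decompose that graph on $\downarrow Y$ and replace each bag by its downward closure. Thus forests have $\beta=0$ and planar graphs have $\beta=1/2$ [15].

A *lattice catalog* is a finite subset of $\mathbb Z^\nu$ in which even points are prerequisites of adjacent odd points. These have $\beta=1-1/\nu$ [22].

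### D. The Regret of Learning

**Definition 1 (Plan and value).** A *plan* for student $s$ is an ideal of size $H_s$. The *value* of a record $A$ is
$$V_s(A)=\max\{u_s(I): I\supseteq A\text{ is a plan}\}.$$

If $A_s$ is the final record, the regret is
$$R=\sum_s\bigl(V_s(\emptyset)-\mathbb E\,u_s(A_s)\bigr).$$
Let $R^*_{\mathfrak G}(T,M)$ be its minimax value over instances that satisfy Assumption 1 and have a catalog in $\mathfrak G$. The rate will be expressed through

$$K_\Delta=\min\{M,\Delta^{-d_X/\alpha}\}\,\Delta^{-d_C},\qquad 
\Phi(\Delta)=\frac{K_\Delta}{\Delta}+(M+K_\Delta)^{1-\beta}\Bigl(\frac{K_\Delta}{\Delta^2}\Bigr)^{\beta},$$

$$\Psi(T,M)=M+\min_{0<\Delta\le1}\{T\Delta+\Phi(\Delta)\}.\tag{1}$$

Constants may depend on $D,\kappa,\alpha$, the dimensions and the number of types. The notation $\tilde O$ also hides powers of $\log T$.

## IV. Fragmented Plan Elimination

We omit the index $s$ when discussing one student.

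### A. Fragments and the Exchange Inequality

For $Q\subseteq Y$, define the *interface*
$$\iota_Y(Q)=|{\downarrow}Q\cap{\downarrow}(Y\setminus Q)|.$$

**Lemma 1.** *Let $Y$ be a set of $n$ courses.*

*(a) $Y$ has an ordering in which every prefix has interface $O(n^\beta\log 2n)$.*

*(b) Let $W\subseteq Y$ be nonempty, with $|W|$ divisible by $2^k$. Then $Y$ has a partition into $2^k$ parts with equal shares of $W$ and average interface $O((n/2^k)^\beta\log^22n)$.*

**Proof.** (a) We have $|{\downarrow}Y|\le Dn$, and pathwidth exceeds treewidth by at most a logarithmic factor [23]. Hence the comparability graph on $\downarrow Y$ has a path decomposition with bags of size $O(n^\beta\log2n)$. Order $Y$ by first appearance in a bag.

For a prefix $Q$, let $B_0$ be the bag in which its last element first appears. Suppose $y\le c\in Q$ and $y\le c'\in Y\setminus Q$. If $c\in B_0$, then $y\in{\downarrow}B_0$. Otherwise $y$ shares a bag with $c$ before $B_0$ and a bag with $c'$ at or after $B_0$, so $y\in B_0$. Thus $\iota_Y(Q)\le D|B_0|$.

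(b) Split $Y$ at a prefix containing half of $W$, and recurse for $k$ rounds. Each split increases $\sum_Q|{\downarrow}Q|$ by its interface. By concavity, the total increase is
$$O\bigl(k\,2^k(n/2^k)^\beta\log2n\bigr).$$
If $y\in{\downarrow}Y$ lies in the closures of $m_y$ final parts, this increase equals $\sum_y(m_y-1)$. Finally,
$$\sum_Q\iota_Y(Q)=\sum_{y:\,m_y\ge2}m_y\le2\sum_y(m_y-1).\qquad\square$$

**Lemma 2.** *Let $|Y|=n$, $f:Y\to[0,1]$ and $1\le r\le n$. Within $Y$ there are an upward-closed set $U$ and a downward-closed set $U'$, both of size $r$, such that*
$$f(U)\le\tfrac rnf(Y)+O(r^\beta\log^22n),\qquad f(U')\ge\tfrac rnf(Y)-O(r^\beta\log^22n).$$

**Proof.** Choose $k$ with $n/2<r2^k\le n$. Let $Y'$ be a uniformly random cyclic interval of length $r2^k$ in the ordering of Lemma 1(a). Its interface is at most the sum of two prefix interfaces. Partition $Y'$ by Lemma 1(b) with $W=Y'$, and choose a uniform part $Q$.

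Then $|Q|=r$, and each course belongs to $Q$ with probability $r/n$. Summing over the parts gives
$$\sum_Q\iota_Y(Q)\le\iota_Y(Y')+\sum_Q\iota_{Y'}(Q).$$
Since $n^\beta/2^k\le2r^\beta$, we obtain $\mathbb E\,\iota_Y(Q)=O(r^\beta\log^22n)$.

The upward-closed set $Y\setminus{\downarrow}(Y\setminus Q)$ and the downward-closed set $Y\cap{\downarrow}Q$ each differ from $Q$ in at most $\iota_Y(Q)$ courses. Enlarge the first and shrink the second to size $r$, preserving closure. This changes at most $\iota_Y(Q)$ more courses in each. Both inequalities hold in expectation, so each holds for some outcome. □

Let $A$ be a record and $I\supseteq A$ a plan. Put $P=I\setminus A$ and $h=|P|$. Let $W\subseteq P$ be a set of $\theta$ *marks*, and let $b\le\theta$, where $b$ and $\theta$ are powers of two. There are two kinds of *piece*.

- **Fragment.** Partition $P$ by Lemma 1(b) into $\theta/b$ parts with $b$ marks each. Choose a uniform part $Q$, and take ${\downarrow}Q\setminus A$.
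- **Probe.** Choose a uniform mark $c$, and take ${\downarrow}\{c\}\setminus A$. For a probe we set $b=1$.

A piece is taken in prerequisite order over successive visits. Its *loss* is the resulting decrease of $V$, which is nonnegative.

**Lemma 3 (Exchange inequality).** *A probe has loss at most $D$. A fragment with $p=b/\theta$ has expected loss at most*
$$p\,\bigl(V(A)-u(I)\bigr)+\tilde O\bigl((ph)^\beta\bigr).\tag{2}$$

**Proof.** Let $I^*$ attain $V(A)$. Put $X=I\setminus I^*$ and $Y=I^*\setminus I$, so that $|X|=|Y|$. If these sets are empty, there is no loss.

Otherwise let $J$ be the piece and $r=|J\cap X|$. Any upward-closed subset $U$ of $Y$ is also upward-closed in $I^*$, because $I$ is an ideal. If $|U|=r$, then $(I^*\setminus U)\cup J$ is a plan containing $A\cup J$. The loss is therefore at most $u(U)-u(J\cap X)$. This is at most $r\le D$ for a probe.

For a fragment, put $\mu=u(Y)/|Y|$ and choose $U$ by Lemma 2, with $U=\emptyset$ if $r=0$. Since $|J\setminus Q|\le\iota_P(Q)$ and $r\le D|Q|$, the loss is at most
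$$\sum_{c\in Q\cap X}(\mu-u(c))+\iota_P(Q)+\tilde O(|Q|^\beta).$$
Each course of $P$ lies in $Q$ with probability $p$. The first term thus has expectation $p(u(Y)-u(X))=p(V(A)-u(I))$. Lemma 1(b) and Jensen's inequality bound the other two. □

### B. The Algorithm

Let $\Delta$ attain the minimum in (1). Partition the context and feature spaces by grids so that means vary by at most $\Delta$ within each product *cell*. At most $K=O(K_\Delta)$ cells contain a student–course pair. Since $\Psi=O(T)$, both $K$ and $1/\Delta$ are $O(T)$.

All students share the cell statistics. A cell with $N\ge1$ observations has sample mean $\hat u$ and radius $w=\Delta+\sqrt{2\ln(2T)/N}$. For $N=0$, put $\hat u=0$ and $w=1$. By Azuma's inequality and a union bound,
$$|\hat u-u|\le w\quad\text{for all pairs at all times}\tag{3}$$
with probability $1-O(T^{-2})$.

Put $\bar j=\lceil\log_2(1/\Delta)\rceil$. For $0\le j\le\bar j$, a cell is *$j$-open* while $N<4^j$. Suppose $\eta\ge\Delta H$, and a set $P$ of at most $H$ courses has at most $\eta2^j$ courses in $j$-open cells for every $j$. Grouping its courses by their counts gives
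$$w(P)\le B\eta,\qquad B=2+(2\bar j+1)\sqrt{2\ln(2T)}.\tag{4}$$

Each student keeps a family $\mathcal P$ of plans. Plans that cease to contain her record are deleted automatically. A *witness* at $(\eta,j)$ is a pair $(I,W)$ in which $I\in\mathcal P$ and $W\subseteq I\setminus A$ consists of exactly $\theta=\eta2^j$ courses in $j$-open cells. A distribution on witnesses induces a distribution $\pi$ on cells, namely the law of the cell of a uniform mark.

```
1: A ← ∅;  𝒫 ← all plans
2: for η = 2^⌈log₂H⌉, halving down to the least
          power of two that is ≥ max{1, ΔH} do
3:    for j = 0, …, j̄ do
4:       while a witness at (η, j) exists do
5:          Choose a law on witnesses maximizing the entropy of π
6:          Draw (I, W) from this law
7:          Take the piece prescribed by the current stage
8:    Delete each I ∈ 𝒫 for which û(I∖A) is more than
          3Bη below the maximum over 𝒫
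9: Complete any plan in 𝒫
```
Fig. 1: Fragmented Plan Elimination (FPE), executed for each student

We call one iteration of Line 2 a *level*, and one execution of Lines 4–7 a *run*. A run passes through $\lceil\log_2T\rceil+1$ probe *stages*, followed by fragment stages with $b=1,2,4,\dots,4^j$. Each stage lasts $F=\lceil24(1+\log_2K)\rceil$ pieces, except the last, which is unlimited. The run stops as soon as no witness remains. Planning takes place immediately after the preceding piece is completed.

A fragment with $b=\theta$ completes its plan, so $b$ never exceeds $\theta$. The family $\mathcal P$ stays nonempty, because the plan drawn in Line 6 contains the new record.

### C. Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, FPE has regret $\tilde O(\Psi(T,M))$ for every arrival order.*

We first show that concurrent students duplicate little exploration.

**Lemma 4.** *Fix $j$. With probability $1-\tilde O(1/T)$, all runs with this $j$ together use $\tilde O(M)$ probes and $\tilde O(M+K)$ fragments. On the same event, the sum of $b$ over these fragments is $\tilde O(K4^j)$.*

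**Proof.** Call a piece *stale* if, at its completion, the open cells carry less than half the mass of its $\pi$.

Within a run, the set of witnesses only shrinks. The next distribution $\pi'$ was therefore feasible when $\pi$ was chosen. First-order optimality gives, with logarithms to base two,
$$\operatorname{Ent}(\pi)\ge-\sum_k\pi'_k\log\pi_k=\operatorname{Ent}(\pi')+\operatorname{KL}(\pi'\|\pi).$$
After a stale piece, $\pi'$ is supported on a set of $\pi$-mass below $1/2$, so the divergence is at least one. Each run therefore has at most $1+\log_2K\le F/24$ stale pieces.

Fix a stage and a total order $\sigma$ of the cells. For each piece, let $S_\sigma$ be the shortest final segment of $\sigma$ with $\pi$-mass at least $1/2$. Call the piece a *hit* if at least $b/4$ of its $b$ selected marks lie in $S_\sigma$. The expected number of such marks is at least $b/2$. Given the history before Line 6, a hit thus has probability at least $1/3$.

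List the pieces of this stage, over all runs, in the order in which they are drawn. The probability that there are $n$ pieces and fewer than $n/6$ hits among the first $n$ is at most $e^{-n/18}$. Put $n_0=\lceil18\ln(19T\cdot K!)\rceil=\tilde O(K)$. With probability at least $1-1/T$, no such failure occurs for any $\sigma$ or any $n\ge n_0$.

Now take $\sigma$ to be the order in which the cells actually close, with those that never close placed last. The open cells always form a final segment. A hit that is not stale therefore makes at least $b/4$ observations in open cells. At most $K4^j$ such observations are possible in total.

Suppose $m$ runs enter the stage and use $n$ pieces. Counting stale and nonstale hits gives
$$n\le n_0+\frac{24K4^j}{b}+\frac{Fm}{4}\le\frac Eb+\frac{Fm}4,\qquad E=(n_0+24K)4^j.\tag{5}$$
The number $m'$ of runs entering the next stage satisfies
$$m'\le n/F\le m/4+E/b.$$

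Initially $m\le M(2+\log_2T)$, so $m\le4E$ after the probe stages. Thereafter $(2b)m'\le bm/2+2E$. Hence $bm\le4E$ in every fragment stage, and (5) gives $bn=\tilde O(K4^j)$.

The last stage has $b=4^j$, so it uses $\tilde O(K)$ pieces. Every other stage uses at most $Fm=\tilde O(M)$. Sum over the $O(\log T)$ stages. □

**Proof of Theorem 1.** Consider one student, and write $V^*=V(\emptyset)$. Call a fragment at level $\eta$ *safe* if its plan satisfies $V^*-u(I)\le12B\eta$. Safety is determined before the random part is selected. Let $Z$ be the total loss of the student's probes and safe fragments. We claim that, on event (3), her regret is at most
$$12Z+12B(1+\Delta H).\tag{6}$$

At Line 8 there is no witness for any $j$. By (4), the estimate $\hat u(I\setminus A)$ is accurate to $B\eta$ for every $I\in\mathcal P$. A plan deleted there thus has $u(I)<V^*-B\eta$.

Call level $\eta$ *sound* if $V(A)\ge V^*-B\eta$ at its end. In that case a best completion of $A$ has never been deleted, since earlier levels had larger $\eta$. Every survivor then satisfies
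$$u(I)\ge V(A)-5B\eta\ge V^*-6B\eta.$$
In particular, all fragments of the next level are safe. The first level is sound and its fragments are safe, because $\eta\ge H$.

If every level is sound, the final plan has regret at most $12B(1+\Delta H)$. Otherwise let $\eta$ be the first unsound level. All fragments through that level are safe, so $Z\ge V^*-V(A)>B\eta$. The final plan survived the sound level $2\eta$, so its regret is at most $12B\eta\le12Z$. This proves (6).

A safe fragment has $p=b/(\eta2^j)$ and $h\le H\le\eta/\Delta$. By Lemma 3, its conditional expected loss is
$$\tilde O\bigl(b2^{-j}+(b2^{-j}/\Delta)^\beta\bigr).$$
Apply Lemma 4 to every $j$. There are $\tilde O(M+K)$ fragments over all students, and
$$\sum b2^{-j}=\tilde O(K2^{\bar j})=\tilde O(K/\Delta).$$
Concavity then gives
$$\sum(b2^{-j}/\Delta)^\beta=\tilde O\bigl((M+K)^{1-\beta}(K/\Delta^2)^\beta\bigr).$$
Probes contribute $\tilde O(M)$. Since $\sum b\le T$ always holds, the failure events contribute $\tilde O(1/\Delta)$. Summing (6) over students completes the proof. □

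## V. Matching Lower Bounds

### A. Boundaries as Sunk Costs

A *block* is a catalog together with a spanning subgraph of its comparability graph whose maximum degree is at most a constant $d_0$. Direct each edge away from the prerequisite, and let $\delta(c)$ be indegree minus outdegree. Write $\partial J$ for the edge boundary of $J$. No edge enters an ideal, so
$$\delta(J)=-|\partial J|\quad\text{for every ideal }J.\tag{7}$$

Fix a small constant $\lambda>0$, depending on $d_0$. A block has *toll* $\tau$ at $(b,\Delta)$ if every ideal satisfies
$$\lambda|\partial J|+\Delta|J|\ge\tau\min\{1,|J|/b\}.$$
Disjoint unions preserve this property.

Form a catalog from $q$ disjoint copies of a block, and choose a uniformly random copy $a$. Use independent Bernoulli rewards with means
$$u(c)=\tfrac12+\lambda\delta(c)+\Delta\,\mathbb 1\{c\text{ is in copy }a\}.\tag{8}$$
For small $\lambda$ and $\Delta$, these lie in $[1/4,3/4]$.

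We can satisfy Assumption 1 with $q\asymp\Delta^{-d_C}$ and $q\ge2$. Assign each value of $\delta$ its own subcube, with side lengths and mutual distances at least $1/(4d_0+1)$. Within each subcube, place the $q$ copies at $\Delta$-separated points. For $d_C=0$, take $q=2$ and one type for each combination of copy and value of $\delta$. Groups of students with $\Delta^{1/\alpha}$-separated contexts may have independent choices of $a$.

**Lemma 5.** *Suppose the block has $H\ge2b$ courses and toll $\tau$, where $b\ge1$ is an integer and $48\Delta^2b\max\{m,q\}\le q$. Let $m$ students with budget $H$ and rewards (8) arrive in round-robin order. Averaged over $a$, every policy has regret at least*
$$\tfrac1{12}\min\{\tau\max\{m,q\},\ \Delta mH\}.$$

**Proof.** Let $J_{ik}$ be student $i$'s final record in copy $k$. Compare her record with the whole of copy $a$. By (7), the total regret is at least
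$$\sum_i\sum_{k\ne a}\bigl(\lambda|\partial J_{ik}|+\Delta|J_{ik}|\bigr)\ge\tau\sum_i\sum_{k\ne a}\min\{1,|J_{ik}|/b\}.\tag{9}$$
Let $\mathbb P_0$ be the law when no copy receives the bonus $\Delta$. Each observation in copy $a$ contributes at most $6\Delta^2$ nats to $\operatorname{KL}(\mathbb P_0\|\mathbb P_a)$.

Suppose $m\ge q$. Let $N_a$ count the observations in copy $a$ during the first $b$ rounds. Pinsker's and Jensen's inequalities give
$$\frac1q\sum_a\frac{\mathbb E_aN_a}{mb}\le\frac1q+\sqrt{\frac{3\Delta^2mb}{q}}\le\frac34.$$
Each student takes only $b$ courses in those rounds. Thus (9) is at least $(\tau/b)(mb-N_a)$, whose average is at least $\tau m/4$.

Suppose $m<q$. Call a copy *tested* once it has $b$ observations. Let $E_a$ be the event that $a$ is among the first $\lfloor q/2\rfloor$ copies tested. This event is determined by the $b$-th observation in $a$, or by the end if there is none. Hence
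$$\frac1q\sum_a\mathbb P_a(E_a)\le\frac12+\sqrt{3\Delta^2b}\le\frac34.$$
If $E_a$ fails, either at least $q/3$ other copies are tested or $a$ is never tested. By (9), the regret is then at least $\tau q/3$ or $\Delta(mH-b)\ge\Delta mH/2$, respectively. □

### B. The Minimax Rate

We use the standard existence, for every $g\ge1$, of a multigraph $X_g$ on $g$ vertices with uniformly bounded degree and $|\partial S|\ge\min\{|S|,g-|S|\}$.

**Lemma 6.** *There is a constant $C$ with the following property. For all $b\ge1$ and $H_0\ge Cb$, the class $\mathfrak G_\beta$ contains a block of size $H\in[H_0/C,H_0]$ in which*
$$|\partial J|\ge C^{-1}b^\beta\min\{1,|J|/b\}\quad\text{whenever }|J|\le H/2.$$

**Proof.** Put $g=\lfloor b^\beta\rfloor$ and $\ell=\lceil b^{1-\beta}\rceil$. Let $Y$ be the Cartesian product of $X_g$ with a path on $L\ge2$ vertices. Replace each edge by a path with $2\ell$ edges. The result has $\Theta(bL)$ vertices, so $L$ can be chosen to give the required size.

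This graph is bipartite. Declare the side containing the original vertices to be the prerequisites of their neighbors. Every course then has at most two prerequisites.

Bags formed from two consecutive slices of $Y$ show that the subdivided graph has a decomposition with bags of size at most $3g$. A subgraph on $n$ vertices contains at most $n/\ell$ complete subdivided edges. Deleting an inner vertex from each leaves a forest. The subgraph therefore has a decomposition with bags of size at most
$$\min\{3g,\ 2+n/\ell\}\le3n^\beta.$$

Every vertex set $S$ of $Y$ has boundary at least $\min\{g/3,|S|,|S^c|\}$. There are three cases.

- If $S$ has density between $1/3$ and $2/3$ in some slice, use expansion in that slice.
- If densities below $1/3$ and above $2/3$ both occur, at least $g/3$ longitudinal paths are cut.
- Otherwise, sum the expansion bounds over all slices.

Now let $S$ be the set of original vertices in $J$. Then $|\partial_YS|\le|\partial J|$. A subdivided edge that meets $J$ has an endpoint in $S$ or contains a boundary edge. Thus $|J|=O(\ell(|S|+|\partial J|))$, and the same holds for the complements. For $|J|\le H/2$, these bounds give $|\partial J|=\Omega(\min\{g,|J|/\ell\})$. □

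**Theorem 2.** *For every $\beta\in[0,1]$ and $1\le M\le T$,*
$$R^*_{\mathfrak G_\beta}(T,M)=\Omega(\Psi(T,M)).$$
*The same holds for lattice catalogs in $\mathbb Z^\nu$, with $\beta=1-1/\nu$.*

**Proof.** We first obtain $\Omega(M)$. Use two chains of length two. One second course, chosen at random, has mean $3/4$, and the other three courses have mean $1/2$. Let $\min\{M,\lfloor T/2\rfloor\}$ students with budget two arrive in round-robin order. The first round reveals nothing, so each student loses $1/4$ with probability at least $1/2$.

Next fix a large constant $C_1$ and a small constant $\Delta_0$. If $T\Delta_0<C_1\Phi(\Delta_0)$, then $\Psi=O(T)=O(M)$ and we are done. Otherwise choose $\Delta\le\Delta_0$ with $T\Delta=C_1\Phi(\Delta)$. Then $\Psi=O(M+\Phi(\Delta))$.

Use $n_X\asymp\min\{M,\Delta^{-d_X/\alpha}\}$ context groups, with $n_X\le M$ and $m=\lfloor M/n_X\rfloor$ students in each. Put
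$$b=\Bigl\lfloor\frac{q}{48\Delta^2\max\{m,q\}}\Bigr\rfloor.$$
If $b=0$, then $m>q$ and $K_\Delta/\Delta^2=O(M)$. Hence $\Phi(\Delta)=O(M)$, and we are again done.

Otherwise $b\asymp K_\Delta/((M+K_\Delta)\Delta^2)$. Also $T/M\ge C_1K_\Delta/(M\Delta^2)$. For large $C_1$, Lemma 6 gives a block with $2b\le H\le T/M$ and $H\asymp T/M$. Considering $|J|\le H/2$ and $|J|>H/2$ separately shows that it has toll
$$\Omega(\min\{b^\beta+\Delta b,\ \Delta H\}).$$

The groups have independent special copies, so Lemma 5 applies to each, with the other groups simulated. The total regret is
$$\Omega\bigl(\min\{(M+K_\Delta)(b^\beta+\Delta b),\ T\Delta\}\bigr)=\Omega(\Phi(\Delta)).$$

For lattices, replace the block of Lemma 6 by a cube. Sets occupying at most half a cube satisfy $|\partial J|\ge|J|^{1-1/\nu}$ [24], which implies the required boundary bound. □

### C. When Prerequisites Leave the Exponent Unchanged

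Write $\rho(e)=(d_C+e)/(d_C+e+1)$. For one student, (1) becomes
$$\Psi(T,1)\asymp T^{\rho(\max\{1,2\beta\})}.$$
The classical exponent is $\rho(1)$. The threshold $\beta=1/2$ also applies beyond the classes $\mathfrak G_\beta$.

**Theorem 3.** *Let $\mathfrak G$ be a class containing a nonempty catalog, closed under disjoint unions and induced suborders, in which $|{\downarrow}\{c\}|\le D$. Let $\beta$ be the infimum of the exponents in $[0,1]$ for which it satisfies Assumption 2 with some $\kappa$. Then $\rho^*=\limsup_T\log R^*_{\mathfrak G}(T,1)/\log T$ satisfies*
$$\rho\Bigl(\max\Bigl\{1,\frac{1+\beta}{2-\beta}\Bigr\}\Bigr)\le\rho^*\le\rho(\max\{1,2\beta\}).$$
*In particular, $\rho^*=\rho(1)$ if and only if $\beta\le1/2$, and $\rho^*=\rho(2)$ if and only if $\beta=1$.*

**Proof.** Theorem 1 gives the upper bound. For the lower bounds, apply Lemma 5 with $m=1$ and $b=\lfloor1/(48\Delta^2)\rfloor$. An antichain of size $qb$ has toll $\Delta b$, which gives $\rho^*\ge\rho(1)$.

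Now suppose $1/2<\beta'<\beta''<\beta$. The class contains catalogs of arbitrarily large size $N$ whose comparability graphs have treewidth at least $N^{\beta''}$. Chekuri and Chuzhoy [25, Theorem 1.1] prove that a graph of treewidth $k$ has a topological minor of maximum degree three and treewidth $\Omega(k/\operatorname{polylog}k)$. We thus obtain subgraphs of maximum degree three whose treewidth is not $O(N^{\beta'})$.

These contain subgraphs of arbitrarily large size $n$ satisfying
$$|\partial J|\ge n^{\beta'-1}|J|\quad\text{for all }|J|\le n/2.\tag{10}$$
Suppose otherwise. From any large $n$-vertex subgraph, repeatedly remove a set that violates the corresponding inequality in the remaining graph. Stop when at least $n/4$ vertices are gone. Both sides then have at most $3n/4$ vertices, and $O(n^{\beta'})$ edges join them. Recursion gives a linear order with all cuts of size $O(N^{\beta'})$, contradicting the treewidth lower bound.

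Take a subgraph satisfying (10), with the induced order on its vertices, and set $\Delta=n^{-(2-\beta')/3}$. Then $2b\le n$, and this block has toll
$$\min\{\lambda n^{\beta'-1}b,\ \Delta n/2\}=\Omega(\Delta n).$$
Apply Lemma 5 to the block formed by $q$ disjoint copies of it. The regret is $\Omega(\Delta T)$ at horizon
$$T=qn\asymp\Delta^{-d_C-3/(2-\beta')}.$$
This gives the exponent $\rho((1+\beta')/(2-\beta'))$. Let $\beta'$ increase to $\beta$. □

## VI. Time Complexity and Regret Comparison

### A. Polynomial-Time Learning

**Theorem 4.** *Let $M=1$, and consider catalogs in $\mathfrak G_\beta$ under Assumption 1.*

*(a) A randomized policy running in time polynomial in $|\mathcal C|$ and $T$ has regret $\tilde O(\Psi(T,1)+T^\beta)$. Here $\tilde O$ also hides powers of $\log|\mathcal C|$.*

*(b) If $0<\beta'<\beta$, no randomized polynomial-time policy has regret $O(T^{\beta'})$ unless NP = RP. This holds even when the means are known.*

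**Proof.** (a) Path decompositions can be computed within a polylogarithmic factor of optimal in polynomial time [23]. Lemmas 1 and 2 are therefore constructive, with extra logarithms. In Lemma 2, enumerate the polynomially many outcomes.

Given weights in $[0,1]$ and a record $A$, maximize the total weight over $y\in[0,1]^{\mathcal C}$ subject to
$$y=1\text{ on }A,\qquad\sum_cy_c=H,\qquad y_{c'}\ge y_c\text{ for }c'<c.$$
A vertex has at most one distinct fractional value. Otherwise two fractional level sets could be perturbed in opposite directions. Keep the courses with $y_c=1$, and apply the downward-closed part of Lemma 2 to the fractional ones. This yields a plan within $\tilde O(h^\beta)$ of optimal, where $h=H-|A|$.

Apply this planner to the weights $\min\{1,\hat u+w\}$. Let $n_j$ count the courses of $I\setminus A$ in $j$-open cells, and put $\eta=\max_jn_j2^{-j}$. By (3) and (4),
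$$V(A)-u(I)\le2B\max\{\eta,\Delta H\}+\tilde O(h^\beta).$$

If $\eta\le\Delta H$, complete $I$, at a loss of $\tilde O(T\Delta+T^\beta)$. Otherwise choose a maximizing $j$, and let $\theta$ be the largest power of two not exceeding $n_j$. Mark $\theta$ of those courses, take a fragment with $b=\min\{\theta,4^j\}$, and plan again.

For this fragment, $p\eta\le4/\Delta$ and $ph\le4/\Delta^2$. Since $ph^\beta\le(ph)^\beta$, Lemma 3 bounds its expected loss by $\tilde O(\Delta^{-1}+\Delta^{-2\beta})$ whenever the current confidence intervals are valid. Failure of (3) contributes $O(1)$ overall.

A fragment with $b=\theta$ ends the process. Every other fragment closes a $j$-open cell or makes $4^j$ observations in open cells. There are thus at most $2K$ of them for each $j$. Summing the losses proves (a).

(b) We reduce from Minimum Bisection, which is NP-hard [26]. Let the input graph have an even number $v$ of vertices and minimum bisection size $k^*$. Build a catalog as follows, with $\epsilon$ a small constant.

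- Replace each vertex by a *cluster*: a copy of $X_g$ with every edge replaced by a path of $2\ell$ edges. Each cluster has $N=\Theta(g\ell)$ courses.
- Replace each input edge by $r=\lfloor\epsilon g/v^2\rfloor$ *links*. These are paths of length two between original vertices of the two clusters. No original vertex is used twice.
- Add $rv^2$ isolated courses.

Orient the edges as in Lemma 6. Use the means $1/2+\lambda\delta$, and put $H=T=vN/2+rv^2$. We can choose $\ell=\Theta((vg)^{(1-\beta)/\beta})$ so that $\ell\ge|\mathcal C|^{1-\beta}$. The links form a matching, so the forest argument of Lemma 6 still gives bags of size $2+n/\ell\le3n^\beta$. Hence the catalog is in $\mathfrak G_\beta$, and $T=O((vg)^{1/\beta})$.

An optimal bisection gives a plan with boundary $rk^*$. Take the clusters on one side and their internal links, and fill the budget with isolated courses. By (7), any plan $J$ with regret below $\lambda r$ therefore has
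$$|\partial J|<r(k^*+1)\le rv^2.$$

Call a cluster *full* if $J$ contains most of its original vertices. Call an original vertex *misplaced* if its membership in $J$ disagrees with the fullness of its cluster. By expansion, the misplaced vertices are at most as numerous as the boundary edges inside clusters. Thus $J$ differs from the union of the full clusters in $O(\ell rv^2)=O(\epsilon N)$ courses. For small $\epsilon$, exactly $v/2$ clusters are full.

Every link across this bisection contains a boundary edge or has a misplaced endpoint. The bisection therefore has size at most $|\partial J|/r<k^*+1$, so it is optimal.

Finally, take $g$ to be a sufficiently large polynomial in $v$. Then $T^{\beta'}=o(r)$. By Markov's inequality, simulating the policy finds an optimal bisection with probability at least $1/2$. □

### B. Regret Comparison

Put $d=d_C+d_X/\alpha$. If $M\ge T^{d_X/(\alpha(d+2))}$, balancing the terms in (1) gives
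$$\Psi\asymp T^{\frac{d+1}{d+2}}+T^{\frac{d+2\beta}{d+2\beta+1}}+T\Bigl(\frac{M^{1-\beta}}T\Bigr)^{\frac1{1+\beta(d+2)}}+M.$$
The first term is the usual cost of contextual learning. The second is the cost of unused prerequisites. The last two arise from concurrency.

For $\beta=1$ and $T^{d_X/(\alpha(d+3))}\le M\le T^{(d+2)/(d+3)}$, the rate is $T^{(d+2)/(d+3)}=T^\gamma$. The exponent in [1] is thus the minimax exponent for the curriculum benchmark in this range. This is a statement about the problem, and gives no guarantee for the algorithm of [1].

TABLE I: Minimax regret, up to logarithms, for $d_X=d_C=0$ and a sufficiently large constant $D$

| Prerequisite graph | $\beta$ | One student | $M$ students |
|---|---|---|---|
| Forest | $0$ | $T^{1/2}$ | $T^{1/2}+M$ |
| Planar | $1/2$ | $T^{1/2}$ | $M^{1/4}T^{1/2}+M$ |
| Cubic lattice | $2/3$ | $T^{4/7}$ | $M^{1/7}T^{4/7}+M$ |
| Arbitrary | $1$ | $T^{2/3}$ | $T^{2/3}+M$ |

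For one student and finitely many types, the statistical and computational thresholds coincide. For $\beta\le1/2$, regret $\tilde O(\sqrt T)$ is attainable in polynomial time. For $\beta>1/2$, the minimax exponent on $\mathfrak G_\beta$ is $2\beta/(1+2\beta)$. The best polynomial-time exponent is then the strictly larger number $\beta$, unless NP = RP.

## VII. Conclusion

With announced budgets, smooth additive rewards and boundedly many direct or indirect prerequisites per course, the minimax regret on $\mathfrak G_\beta$ is (1), up to logarithms. The upper bound explores plans in fragments with small boundaries. The lower bound shows that the cost of those boundaries cannot be avoided.

Three questions remain open. Theorem 3 gives only an interval for the exponent of an arbitrary class with $1/2<\beta<1$. The best polynomial-time rate for many students is not determined here. Unannounced dropout would also require a new argument, since the exchange inequality uses a known budget.
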